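\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{a4wide}
\allowdisplaybreaks

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\1}{{\mathbf{1}}}
\newcommand{\RR}{{\mathbb{R}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\Ex}{{\mathbf{E}}}
\newcommand{\Pb}{{\mathbf{P}}}
\newcommand{\cM}{{\mathcal{M}}}
\newcommand{\cF}{{\mathcal{F}}}
\newcommand{\cN}{{\mathcal{N}}}
\newcommand{\cU}{{\mathcal{U}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\vt}{\vartheta}
\setlist[enumerate]{label=\textit{\roman*})}

\begin{document}
\title{On optimal rates of estimation in misspecified cusp-type change-point
  models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A signal with a cusp-type front of order $\kappa\in(0,1/2)$ is fitted to $n$
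independent Poisson processes whose real intensity is unknown and
nondecreasing. The quantity to be estimated is the arrival time minimizing the
Kullback-Leibler divergence. For a misspecified signal level in an admissible
range, the error of the pseudo MLE is known to be of order
$n^{-1/(3-2\kappa)}$. It is shown that this order is minimax over small uniform
neighborhoods of such an intensity, and the exact minimax constant for moderate
deviations is found. At individual intensities the order can be improved. The
local minimax risk is determined, up to constants, at every positive
nondecreasing intensity which has an interior minimizer and rises along the
fitted front. It is attained by one estimator without tuning parameters. For an
admissible misspecified level, the error of this estimator is of order
$n^{-1/2}$ if the real signal is stronger than supposed, and of order
$n^{-(1+\kappa)/3}$ if it is weaker. In both cases the limit distribution and
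the convergence of moments are obtained.
\end{abstract}

\section{Introduction}

If a parametric family does not contain the distribution of the data, the
maximum likelihood estimator (MLE) computed from it is called a \emph{pseudo
MLE\/} (p-MLE). Since the work of Huber~\cite{Hub67}, it is understood to
estimate the \emph{pseudo-true value}, which minimizes the Kullback-Leibler
divergence. In regular problems its error remains of order $n^{-1/2}$. In
singular problems it can be much larger. Fitting a jump to a smooth function
leads to cube-root asymptotics~\cite{BM07,CKT18,SBK16}, and fitting a cusp to a
smooth signal in white Gaussian noise also slows the estimator
down~\cite{CDK18}.

Chernoyarov, Dachian and Kutoyants~\cite{CDK22} found that for a cusp an error
in the level of the signal is already enough to produce this effect. They
observe $n$ independent Poisson processes, and the front of the arriving signal
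behaves like $(t-\vt)_+^\kappa$ with $0<\kappa<1/2$. With the correct level, the
error of the MLE is of order $n^{-1/(2\kappa+1)}$ (see~\cite{D03}). If the real
level is $S+h$ instead of the supposed $S$, with $h\neq0$ in an admissible
range, the p-MLE approaches the pseudo-true value only at the rate
$n^{-1/(3-2\kappa)}$.

These results describe one estimator. They do not tell whether the loss is due
to the estimator or to the problem, and we are not aware of a lower bound for
the estimation of this pseudo-true value. To ask for one, we have to say what is
known about the real intensity. We retain a single feature of the arrival of a
signal: the intensity is \emph{nondecreasing}. No smoothness is assumed.

The answer has two parts. In the worst case over the nondecreasing intensities
uniformly close to that of~\cite{CDK22}, no estimator improves the rate
$n^{-1/(3-2\kappa)}$, and we find the exact minimax constant for the
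probabilities of moderate deviations (Theorem~\ref{T3}). At a given intensity,
however, one can often do better. We compute the local minimax rate at every
positive nondecreasing intensity which has an interior pseudo-true value and
rises along the fitted front. This rate is attained, at all such intensities
simultaneously, by isotonizing the data before maximizing the pseudo likelihood
(Theorem~\ref{T1}). For the intensities of~\cite{CDK22} it equals
\[
\text{a)}\ n^{-\frac12}\ \text{ if } h>0,\qquad
\text{b)}\ n^{-\frac1{2\kappa+1}}\ \text{ if } h=0,\qquad
\text{c)}\ n^{-\frac{1+\kappa}3}\ \text{ if } h<0
\]
(Theorem~\ref{T2}, which also gives the limit laws for $h\neq0$). Hence the rate
of the p-MLE is improved by a power of $n$ for every admissible $h\neq0$, and
the size of the best improvement depends on the sign of $h$.

Several ideas that we use are classical. The isotonic estimator is due to
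Grenander~\cite{Gr56} (see~\cite{Bo66} for Poisson processes), and its local
limit to Prakasa Rao~\cite{PR69}. The description of minimax risks by a modulus
of continuity, and the construction of estimators from tests, come from Donoho
and Liu~\cite{DL91}; see~\cite{PS98} for large deviation criteria. Optimality at
each monotone function was established, for the value of the function at a
point, by Cator~\cite{Ca11} and, for confidence intervals, by Cai, Low and
Xia~\cite{CLX13}. Adaptive gains from isotonization in the presence of a
singular kernel are known in Wicksell's problem~\cite{GJV,GJ95}.
Jankowski~\cite{Ja14} obtained $\sqrt n$ limit laws, of the same form as ours in
case~a), for linear functionals of the Grenander estimator. Her conditions imply
that the kernel is square integrable. Here the parameter is the root of an
equation whose kernel is not square integrable, and the singularity of the
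kernel moves with the unknown root.

\section{Minimax risks and the isotonized pseudo MLE}

We observe independent Poisson processes $X_1,\ldots,X_n$ on $[0,\tau]$ with a
common intensity $f$, and write $\Pb_f$ and $\Ex_f$ for their joint law and the
corresponding expectation. The \emph{theoretical\/} intensity is that
of~\cite{CDK22}:
\[
\lambda(\vt,t)=S\,\psi(t-\vt)+\lambda_0,\qquad
\psi(x)=\min\bigl\{(x_+/\delta)^\kappa,1\bigr\},\qquad \vt\in\Theta.
\]
Here $S,\lambda_0,\delta>0$ and $\kappa\in(0,1/2)$ are known, and
$\Theta\subset[0,\tau-\delta]$ is a closed interval. The \emph{real\/} intensity
$f$ belongs to the set $\cM$ of nonnegative, nondecreasing, right-continuous
functions on $[0,\tau]$. The $L_2$ norm is denoted by $\|\cdot\|$.

The p-MLE $\hat\vt_n$ maximizes over $\Theta$ the function
\[
\ln L(\vt)=\sum_{j=1}^n\int_0^\tau\ln\lambda(\vt,t)\,\dd X_j(t)
-n\int_0^\tau\bigl[\lambda(\vt,t)-1\bigr]\,\dd t .
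\]
Up to a term free of $\vt$, the Kullback-Leibler divergence is
\[
J_f(\vt)=\int_0^\tau\bigl[\lambda(\vt,t)-f(t)\ln\lambda(\vt,t)\bigr]\,\dd t ,
\]
and we define the pseudo-true value $\vt(f)$ as its smallest minimizer on
$\Theta$. Put
\[
A=\frac S{\lambda_0\delta^\kappa},\qquad
g(x)=\ln\Bigl(1+\frac S{\lambda_0}\psi(x)\Bigr),\qquad
k(x)=g'(x)=\frac{A\kappa x^{\kappa-1}}{1+Ax^\kappa}\,\1_{\{0<x<\delta\}} .
\]
Then
\[
J_f'(\theta)=\int_0^\delta k(x)f(\theta+x)\,\dd x-S .
\]
For $f\in\cM$ this function is continuous and nondecreasing. Therefore, for
$\theta$ interior to $\Theta$,
\begin{equation}
\label{switch}
\vt(f)\leq\theta\quad\Longleftrightarrow\quad J_f'(\theta)\geq0 .
\end{equation}

Let $\hat\Lambda_n(t)=n^{-1}\sum_jX_j(t-)$, and let $\tilde f_n\in\cM$ be the
right derivative of the greatest convex minorant of $\hat\Lambda_n$ on
$[0,\tau]$ (extended to $\tau$ by continuity). We call
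\[
\tilde\vt_n=\vt(\tilde f_n)
\]
the \emph{isotonized p-MLE}. It maximizes the pseudo likelihood in which
$\sum_j\dd X_j(t)$ is replaced by $n\tilde f_n(t)\,\dd t$. An arbitrary
estimator is denoted by $\bar\vt_n$.

For $0<\eta<\delta/2$, let $\cF_\eta$ be the set of $f\in\cM$ such that
\[
\eta\leq f\leq\frac1\eta,\qquad
\bigl[\vt(f)-\eta,\vt(f)+\eta\bigr]\subset\Theta,\qquad
f\bigl(\vt(f)+\delta-\eta\bigr)-f\bigl(\vt(f)+\eta\bigr)\geq\eta .
\]
A positive $f\in\cM$ lies in some $\cF_\eta$ as soon as $\vt(f)$ is interior to
$\Theta$ and $f$ is not constant on the fitted front
$\bigl(\vt(f),\vt(f)+\delta\bigr)$. For $f\in\cF_\eta$ and $0<r\leq\eta/2$, we
introduce
\begin{gather*}
\Delta_f(r)=J_f'\bigl(\vt(f)+r\bigr),\qquad
\omega_f(w)=f\bigl(\vt(f)+w\bigr)-f\bigl(\vt(f)-w\bigr),\\
w_f(r)=\sup\bigl\{w\in[0,\eta]:\ w^\kappa\omega_f(w)\leq\Delta_f(r)\bigr\},
\qquad v_f(r)=r\vee w_f(r),
\end{gather*}
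and finally
\[
\rho_f(r)=\Delta_f(r)\,v_f(r)^{\frac12-\kappa},\qquad
r_n(f)=\sup\bigl\{r\in(0,\eta/2]:\ n\rho_f(r)^2\leq1\bigr\}.
\]
We will see that $\rho_f(r)$ is, up to constants, the norm of the smallest
change of $f$ within $\cM$ which moves the pseudo-true value by more than $r$.

Below, $c$ and $C$ are positive constants which may change from line to line.
They depend only on the theoretical model, on $\eta$, on the order $p$ of a
moment and, when the intensity~\eqref{real} is involved, on its parameters. We
write $a\asymp b$ if $cb\leq a\leq Cb$.

\begin{theorem}
\label{T1}
The following holds for all\/ $f\in\cF_\eta$, $n\geq1$ and\/ $0<r\leq\eta/2$.
\begin{enumerate}
\item The isotonized p-MLE satisfies
\[
\Pb_f\bigl(|\tilde\vt_n-\vt(f)|>r\bigr)\leq C\exp\bigl\{-cn\rho_f(r)^2\bigr\}.
\]
\item Put\/ $f_0=f$. There exists\/ $f_1\in\cM$ with\/
  $\|f_1-f\|\leq C\rho_f(r)$ such that, for any estimator,
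\[
\max_{i=0,1}\Pb_{f_i}\bigl(|\bar\vt_n-\vt(f_i)|\geq r/2\bigr)\geq
\tfrac14\exp\bigl\{-Cn\rho_f(r)^2\bigr\}.
\]
\item Let\/ $\cU_n(f)=\{f_1\in\cM:\|f_1-f\|\leq n^{-1/2}\}$. For any\/ $p>0$,
\begin{align*}
c\,r_n(f)^p&\leq\inf_{\bar\vt_n}\sup_{f_1\in\cU_n(f)}
\Ex_{f_1}\bigl|\bar\vt_n-\vt(f_1)\bigr|^p\\*
&\leq\sup_{f_1\in\cU_n(f)}\Ex_{f_1}\bigl|\tilde\vt_n-\vt(f_1)\bigr|^p
\leq C\,r_n(f)^p .
\end{align*}
Moreover, $r_n(f)\leq Cn^{-1/(3-2\kappa)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two lemmas. Like all the lemmas of this section, they are proved in
Section~\ref{S3}.

\begin{lemma}
\label{L1}
The bound of part~i) holds. Moreover, if\/ $f_1\in\cM$ and\/
$|\vt(f_1)-\vt(f)|>r$, then\/ $\|f_1-f\|\geq c\rho_f(r)$.
\end{lemma}

\begin{lemma}
\label{L2}
There exists\/ $f_1\in\cM$ with\/ $\vt(f_1)>\vt(f)+r$ and\/
$\|f_1-f\|\leq C\rho_f(r)$.
\end{lemma}

Under $\Pb_f$, the second moment of $\dd\Pb_{f_1}/\dd\Pb_f$ equals
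$\exp\{n\int(f_1-f)^2/f\}$. Hence, for any statistic $\xi\geq0$,
\begin{equation}
\label{chi}
\bigl(\Ex_{f_1}\xi\bigr)^2\leq\exp\bigl\{n\|f_1-f\|^2/\eta\bigr\}\,\Ex_f\xi^2 .
\end{equation}
Take $f_1$ from Lemma~\ref{L2} and put $E=\{|\bar\vt_n-\vt(f)|\geq r/2\}$.
Outside $E$ we have $|\bar\vt_n-\vt(f_1)|>r/2$. This gives part~ii) if
$\Pb_{f_1}(E)\leq1/2$. Otherwise it follows from~\eqref{chi} with $\xi=\1_E$.

Write $r_n=r_n(f)$ and $\sigma=(1-2\kappa)/4$. Proposition~\ref{P1}~ii) below
gives $0<r_n\leq Cn^{-1/(3-2\kappa)}$. Comparing with $2r_n$ and $r_n/2$, it
also gives, for $K\geq2$,
\begin{equation}
\label{scale}
n\rho_f(Kr_n)^2\geq cK^{2\sigma}\quad\text{if }Kr_n\leq\eta/2,\qquad\quad
n\rho_f(r_n/K)^2\leq CK^{-2\sigma}.
\end{equation}
For $r=r_n/K$ with a large constant $K$, the function $f_1$ of part~ii) thus
belongs to $\cU_n(f)$, and the lower bound in~iii) follows.

By Lemma~\ref{L1} and~\eqref{scale}, we have for all $K>0$
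\[
\Pb_f\bigl(|\tilde\vt_n-\vt(f)|>Kr_n\bigr)\leq Ce^{-cK^{2\sigma}},
\qquad\text{and}\qquad
\sup_{f_1\in\cU_n(f)}|\vt(f_1)-\vt(f)|\leq Cr_n .
\]
Indeed, only the values $Kr_n\leq\tau$ matter, and for them the restriction
in~\eqref{scale} is met on replacing $K$ by $K\eta/(2\tau)$. The first bound
yields $\Ex_f|\tilde\vt_n-\vt(f)|^{2p}\leq Cr_n^{2p}$. The upper bound in~iii)
now follows from~\eqref{chi} and the second bound.
\end{proof}

We turn to the real intensity considered in~\cite{CDK22}, namely
\begin{equation}
\label{real}
\lambda_*(t)=(S+h)\,\psi(t-\vt_0)+\lambda_0,\qquad
h\in\cH=\Bigl(\frac S{\ln(1+S/\lambda_0)}-S-\lambda_0,\ \infty\Bigr),
\end{equation}
where $[\vt_0-\delta,\vt_0+\delta]\subset\Theta$. On $\cH$ we have $S+h>0$. Put
$\hat\vt=\vt(\lambda_*)$. We use the following facts from Proposition~1
of~\cite{CDK22}. The point $\hat\vt$ lies in $(\vt_0-\delta,\vt_0)$ if $h>0$,
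equals $\vt_0$ if $h=0$, and lies in $(\vt_0,\vt_0+\delta)$ if $h<0$. For
$h\neq0$, the function $J_{\lambda_*}$ is twice continuously differentiable near
$\hat\vt$, and
\[
G=J_{\lambda_*}''(\hat\vt)=\int k(t-\hat\vt)\,\dd\lambda_*(t)\in(0,\infty).
\]

Let $W$ be a two-sided Wiener process. For $h>0$, denote by $\check W$ the
greatest convex minorant of $W$ on $[0,\vt_0]$, and put
\[
\varphi_n=\frac1{G\sqrt n},\qquad
\zeta=\sqrt{\lambda_0}\int_{\hat\vt}^{\vt_0}k(t-\hat\vt)\,\check W'(t)\,\dd t
+\int_{\vt_0}^{\hat\vt+\delta}k(t-\hat\vt)\sqrt{\lambda_*(t)}\,\dd W(t).
\]
For $h<0$, denote by $\check Z$ the greatest convex minorant of $Z(u)=W(u)+u^2$
on $\RR$, and put
\begin{gather*}
v_n=\biggl(\frac{4\lambda_*(\hat\vt)}{n\,\lambda_*'(\hat\vt)^2}\biggr)^{1/3},
\qquad \varphi_n=\frac{A\,\lambda_*'(\hat\vt)}{2G}\,v_n^{1+\kappa},\\
\zeta=\kappa(1-\kappa)\int_0^\infty\bigl[\check Z(u)-\check Z(0)-u^2\bigr]
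u^{\kappa-2}\,\dd u .
\end{gather*}
The proof of Lemma~\ref{L3} shows that the last integral converges almost
surely.

\begin{theorem}
\label{T2}
Let\/ $h\in\cH$. Then\/ $\lambda_*\in\cF_\eta$ for small\/ $\eta$, and
\[
r_n(\lambda_*)\asymp\begin{cases}
n^{-1/2}, & \text{if\/ } h>0,\\
n^{-1/(2\kappa+1)}, & \text{if\/ } h=0,\\
n^{-(1+\kappa)/3}, & \text{if\/ } h<0.
\end{cases}
\]
If\/ $h\neq0$, the random variable\/ $\zeta$ is nondegenerate, and under\/
$\Pb_{\lambda_*}$ we have, for any\/ $p>0$,
\[
\varphi_n^{-1}\bigl(\tilde\vt_n-\hat\vt\bigr)\Longrightarrow-\zeta,\qquad
\varphi_n^{-p}\,\Ex_{\lambda_*}\bigl|\tilde\vt_n-\hat\vt\bigr|^p
\longrightarrow\Ex|\zeta|^p .
\]
\end{theorem}

\begin{proof}
The interval $(\hat\vt,\hat\vt+\delta)$ meets $(\vt_0,\vt_0+\delta)$, on which
$\lambda_*$ is strictly increasing. So $\lambda_*\in\cF_\eta$ for small $\eta$.
We omit the index $\lambda_*$ and let $r\to0$.

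If $h>0$, then $\Delta(r)\asymp r$ and $\omega$ vanishes near zero. Hence
$v(r)\asymp1$ and $\rho(r)\asymp r$. If $h<0$, then $\Delta(r)\asymp r$ and
$\omega(w)\asymp w$. Hence $v(r)\asymp r^{1/(1+\kappa)}$ and
$\rho(r)\asymp r^{3/(2+2\kappa)}$. If $h=0$, then $\omega(w)\asymp w^\kappa$,
and \eqref{gincr}, \eqref{Jincr} below give
\[
c\int_0^rx^{2\kappa-1}\,\dd x\leq\Delta(r)\leq
C\int_0^\infty r(x+r)^{\kappa-1}x^{\kappa-1}\,\dd x .
\]
Hence $\Delta(r)\asymp r^{2\kappa}$, $v(r)\asymp r$ and
$\rho(r)\asymp r^{\kappa+1/2}$. This proves the three rates.

\begin{lemma}
\label{L3}
Let\/ $h\in\cH\setminus\{0\}$ and\/ $\theta_n\to\hat\vt$. Then, under\/
$\Pb_{\lambda_*}$,
\[
\zeta_n=\frac{J'_{\tilde f_n}(\theta_n)-J'_{\lambda_*}(\theta_n)}{G\varphi_n}
\Longrightarrow\zeta .
\]
\end{lemma}

Take $\theta_n=\hat\vt+x\varphi_n$, so that
$J'_{\lambda_*}(\theta_n)=G\varphi_n\bigl(x+o(1)\bigr)$. By~\eqref{switch},
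\[
\Pb_{\lambda_*}\bigl(\tilde\vt_n\leq\hat\vt+x\varphi_n\bigr)
=\Pb_{\lambda_*}\bigl(\zeta_n+x+o(1)\geq0\bigr)
\longrightarrow\Pb(-\zeta\leq x)
\]
at all continuity points. Since $\varphi_n\asymp r_n(\lambda_*)$,
Theorem~\ref{T1}~iii) provides the uniform integrability needed for the moments.

For $h>0$, the two terms of $\zeta$ are independent, and the second is Gaussian
with positive variance. Let $h<0$ and suppose that $\zeta$ is constant. Then,
for some $C$, the events
$E_n=\{|\tilde\vt_n-\hat\vt|\leq C\varphi_n\}$ satisfy
$\Pb_{\lambda_*}(E_n)\to1$. Fix $K>0$ and put
\[
f_n(t)=\lambda_*(t)+\tfrac12\lambda_*'(\hat\vt)
\bigl(Kv_n-|t-\hat\vt|\bigr)_+ .
\]
For small $\eta$ and large $n$, we have $f_n\in\cF_\eta$, and the slope of $f_n$
lies between two positive constants in a fixed neighborhood of $\hat\vt$. As
above, $r_n(f_n)\leq C\varphi_n$. Also $J''_{f_n}\asymp1$ near $\hat\vt$ and
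$J'_{f_n}(\hat\vt)\asymp(Kv_n)^{1+\kappa}$, so that
$\hat\vt-\vt(f_n)\geq cK^{1+\kappa}\varphi_n$. These constants do not depend on
$K$. As $n\|f_n-\lambda_*\|^2$ is bounded, \eqref{chi} gives
$\Pb_{f_n}(E_n)\to1$. For large $K$ this contradicts Theorem~\ref{T1}~iii)
at~$f_n$.
\end{proof}

Our last result concerns the worst case over the larger neighborhoods
\[
\cN_n=\Bigl\{f\in\cM:\ \sup_t|f(t)-\lambda_*(t)|\leq d_n\Bigr\},\qquad
d_n\longrightarrow0 .
\]
It involves the constants
\[
V_\kappa=\frac{\kappa^{2\kappa}(1-\kappa)^{2-2\kappa}}{1-2\kappa}
\qquad\text{and}\qquad
I=\frac{G^2}{A^2\,V_\kappa\,\lambda_*(\hat\vt)}\, .
\]

\begin{theorem}
\label{T3}
Let\/ $h\in\cH\setminus\{0\}$, $d_n\to0$ and\/
$d_n\,n^{(1-\kappa)/(3-2\kappa)}\to\infty$.
\begin{enumerate}
\item For large\/ $n$,
\[
\inf_{\bar\vt_n}\sup_{f\in\cN_n}\Ex_f\bigl(\bar\vt_n-\vt(f)\bigr)^2\asymp
n^{-\frac2{3-2\kappa}} .
\]
Both\/ $\hat\vt_n$ and\/ $\tilde\vt_n$ attain this order, and they do so
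uniformly over each class\/~$\cF_\eta$.
\item Let\/ $x_n>0$ satisfy\/ $nx_n^{3-2\kappa}\to\infty$ and\/
  $x_n^{1-\kappa}=o(d_n)$. Then
\[
\lim_{n\to\infty}\frac1{nx_n^{3-2\kappa}}\,\ln\inf_{\bar\vt_n}
\sup_{f\in\cN_n}\Pb_f\bigl(|\bar\vt_n-\vt(f)|>x_n\bigr)=-4^{-\kappa}I .
\]
\item For the same\/ $x_n$, any estimator attaining the order in part~i)
  satisfies
\[
\liminf_{n\to\infty}\frac1{nx_n^{3-2\kappa}}\,\ln
\sup_{f\in\cN_n}\Pb_f\bigl(|\bar\vt_n-\vt(f)|>x_n\bigr)\geq-\frac I2
>-4^{-\kappa}I .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For $f\in\cN_n$ we have $|J_f'-J'_{\lambda_*}|\leq g(\delta)d_n$. Hence, for
large $n$, we have $|\vt(f)-\hat\vt|\leq Cd_n$ and $\cN_n\subset\cF_\eta$ with a
fixed small $\eta$. We use three lemmas. In the first two,
$\varepsilon\in(0,1)$ is fixed, and $r>0$ depends on $n$ in such a way that
$r^{1-\kappa}=o(d_n)$.

\begin{lemma}
\label{L4}
For large\/ $n$, there exist\/ $f_0,f_1\in\cN_n$ with\/ $\vt(f_1)-\vt(f_0)>r$
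and
\[
\chi_n=n\int_0^\tau\frac{(f_1-f_0)^2}{f_0}\,\dd t
=\bigl((1+\varepsilon)^2+o(1)\bigr)\,I\,nr^{3-2\kappa}.
\]
\end{lemma}

\begin{lemma}
\label{L5}
If\/ $nr^{3-2\kappa}\to\infty$, there exists an estimator with
\[
\sup_{f\in\cN_n}\Pb_f\Bigl(|\bar\vt_n-\vt(f)|>\frac{1+\varepsilon}2\,r\Bigr)
\leq\exp\Bigl\{-\frac{1+o(1)}8\,I\,nr^{3-2\kappa}\Bigr\}.
\]
\end{lemma}

\begin{lemma}
\label{L6}
For all\/ $f\in\cF_\eta$, $n\geq1$ and\/ $x>0$, we have\/
$\Pb_f\bigl(|\hat\vt_n-\vt(f)|>x\bigr)\leq C/(nx^{3-2\kappa})$.
\end{lemma}

The upper bounds in part~i) follow from Theorem~\ref{T1} and, since
$3-2\kappa>2$, from Lemma~\ref{L6}. For the lower bound, take
$r=n^{-1/(3-2\kappa)}$ in Lemma~\ref{L4} and argue as in the proof of
Theorem~\ref{T1}~ii).

The upper bound in part~ii) follows from Lemma~\ref{L5} with
$r=2x_n/(1+\varepsilon)$, on letting $\varepsilon\to0$. For the lower bound,
take $r=2x_n$ in Lemma~\ref{L4} and put
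$\xi=\ln(\dd\Pb_{f_1}/\dd\Pb_{f_0})$. The sum of the error probabilities of any
estimator at $f_0$ and $f_1$ is at least
\[
\int\dd\Pb_{f_0}\wedge\dd\Pb_{f_1}
=\exp\Bigl\{-\frac n2\bigl\|\sqrt{f_1}-\sqrt{f_0}\bigr\|^2\Bigr\}\;
\Ex_{\sqrt{f_0f_1}}\,e^{-|\xi|/2}.
\]
As $f_1/f_0\to1$ uniformly, the first factor is $\exp\{-(1+o(1))\chi_n/8\}$.
Under $\Pb_{\sqrt{f_0f_1}}$, the variance of $\xi$ is $O(\chi_n)$ and its mean
is
\[
n\int_0^\tau\Bigl[\sqrt{f_0f_1}\,\ln\frac{f_1}{f_0}-f_1+f_0\Bigr]\dd t
=O\Bigl(n\int_0^\tau|f_1-f_0|^3\,\dd t\Bigr)=o(\chi_n).
\]
Since $\chi_n\to\infty$, Jensen's inequality shows that the second factor is at
least $e^{-o(\chi_n)}$. It remains to note that $2^{3-2\kappa}/8=4^{-\kappa}$
and to let $\varepsilon\to0$.

For part~iii), take $r=(1+\varepsilon)x_n$ in Lemma~\ref{L4} and put
$E=\{\bar\vt_n>\vt(f_0)+x_n\}$. By Chebyshev's inequality, $\Pb_{f_1}(E)\to1$.
The Kullback-Leibler divergence can only decrease when the data are replaced by
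$\1_E$, so
\[
\Pb_{f_1}(E)\,\ln\frac1{\Pb_{f_0}(E)}-\ln2\leq
\Ex_{f_1}\ln\frac{\dd\Pb_{f_1}}{\dd\Pb_{f_0}}=\frac{1+o(1)}2\,\chi_n .
\]
Letting $\varepsilon\to0$ completes the proof.
\end{proof}

\section{Proof of the lemmas}
\label{S3}

The function $g$ vanishes on $(-\infty,0]$ and is nondecreasing and concave on
$[0,\infty)$. On $(0,\delta)$ we have $g(x)\asymp x^\kappa$ and
$k(x)\asymp x^{\kappa-1}$. Using subadditivity, and the mean value theorem for
$x>2r$, we get
\begin{equation}
\label{gincr}
0\leq g(x)-g(x-r)\leq\min\bigl\{g(r),\,Cr(x+r)^{\kappa-1}\bigr\},\qquad x,r>0 .
\end{equation}
Integration by parts gives, for $f\in\cM$ and $\theta\in\Theta$,
\begin{equation}
\label{Jincr}
J_f'(\theta)=g(\delta)f(\tau)-S-\int g(t-\theta)\,\dd f(t).
\end{equation}

We need two propositions. The first collects the properties of the
Kullback-Leibler divergence that follow from monotonicity.

\begin{proposition}
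\label{P1}
Let\/ $f\in\cF_\eta$ and\/ $0<r\leq\eta/2$.
\begin{enumerate}
\item For\/ $\theta\in\Theta$ we have\/
  $|J_f'(\theta)|\geq c|\theta-\vt(f)|$ and\/
  $J_f(\theta)-J_f(\vt(f))\geq c(\theta-\vt(f))^2$.
\item We have\/ $cr\leq\Delta_f(r)\leq Cr^\kappa$ and\/
  $cr^{3/2-\kappa}\leq\rho_f(r)\leq Cr^\kappa$. If\/ $K\geq1$ and\/
  $Kr\leq\eta/2$, then\/ $\rho_f(Kr)\geq cK^\sigma\rho_f(r)$, where\/
  $\sigma=(1-2\kappa)/4$.
\item There is a constant\/ $c_0\in(0,1/4]$ such that, with\/ $s=c_0v_f(r)$
  and\/ $\theta_\pm=\vt(f)\pm r$,
\begin{align*}
J_f'(\theta_+)-g(s)\bigl[f(\theta_++s)-f(\theta_+-s)\bigr]&\geq c\Delta_f(r),\\*
-J_f'(\theta_-)-\int_{(\theta_-,\theta_-+s]}g(t-\theta_-)\,\dd f(t)&\geq
c\Delta_f(r).
\end{align*}
\end{enumerate}
\end{proposition}

\begin{proof}
We omit the index $f$ in $\Delta,\omega,w,v,\rho$. Let $\mu$ be the measure
$\dd f$ shifted by $-\vt(f)$. Its total mass is at most $1/\eta$, and
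$\mu\bigl((\eta,\delta-\eta]\bigr)\geq\eta$. Since $J_f'(\vt(f))=0$,
formula~\eqref{Jincr} gives
\[
\Delta(r)=\int_{x>0}\bigl[g(x)-g(x-r)\bigr]\mu(\dd x),\qquad
-J_f'(\theta_-)=\int_{(-r,0]}g(x+r)\,\mu(\dd x)+\Delta_-(r),
\]
where $\Delta_-(r)=\int_{x>0}[g(x+r)-g(x)]\,\mu(\dd x)$.

Restricting the integrals to $(\eta,\delta-\eta]$, we obtain $\Delta(r)\geq cr$
and $\Delta_-(r)\geq cr$. As $J_f'$ is monotone and $\Theta$ is bounded, part~i)
follows. By~\eqref{gincr}, $\Delta(r)\leq Cr^\kappa$. The bounds on $\rho(r)$
follow from $r\leq v(r)\leq\eta$.

The functions $\Delta$ and $v$ are nondecreasing, so it suffices to prove the
last claim of~ii) for large $K$. Put $z=\sqrt K\,r$. If $w(r)\leq z$, then
$v(Kr)\geq Kr\geq\sqrt K\,v(r)$, and the claim holds. If $w(r)>z$, then
$z^\kappa\omega(z)\leq\Delta(r)$. The contribution of $(0,z]$ to $\Delta(r)$ is
then at most
\[
g(r)\,\omega(z)\leq CK^{-\kappa/2}\Delta(r)\leq\Delta(r)/2 .
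\]
For $x>z$, concavity gives $g(x)-g(x-z)\geq\sqrt K\,[g(x)-g(x-r)]$. Hence
$\Delta(Kr)\geq\Delta(z)\geq\sqrt K\,\Delta(r)/2$, and the claim holds again.

For part~iii), we first compare $\Delta$ with $\Delta_-$. For
$0<x\leq\delta-\eta$ we have, by~\eqref{gincr},
\[
g(x+r)-g(x)\geq rk(x+r)\geq c\,\bigl[g(x)-g(x-r)\bigr].
\]
The contribution of $x>\delta-\eta$ to $\Delta(r)$ is at most
$Cr\leq C\Delta_-(r)$. Therefore $\Delta_-(r)\geq c\Delta(r)$. Now, the left
hand sides in~iii) are at least
\[
\Delta(r)-g(s)\,\mu\bigl((r-s,r+s]\bigr)\qquad\text{and}\qquad
\Delta_-(r)-g(s)\,\mu\bigl((0,s-r]\bigr),
\]
respectively.

Suppose that $w(r)\leq2r$, so that $s\leq2c_0r\leq r/2$. Then $(0,s-r]$ is
empty. For $x\in(r-s,r+s]$ and small $c_0$, we have
$g(x)-g(x-r)\geq g(r/2)-g(s)\geq2g(s)$. So the term subtracted from $\Delta(r)$
is at most $\Delta(r)/2$.

Suppose that $w=w(r)>2r$, so that $s=c_0w$. Both intervals then lie in
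$(-3w/4,3w/4]$, and both subtracted terms are at most
\[
g(s)\,\omega(3w/4)\leq g(c_0w)(3w/4)^{-\kappa}\Delta(r)\leq
Cc_0^\kappa\Delta(r).
\]
Choosing $c_0$ small proves~iii).
\end{proof}

Marshall's lemma~\cite{Ma70} says that taking the greatest convex minorant does
not increase the uniform distance to a convex function. The second proposition
is a local version of it, for increments. Fix $f\in\cF_\eta$ and put
$\Lambda(t)=\int_0^tf$. Let $F$ be either $\hat\Lambda_n$ or the primitive of an
element of $\cM$. Denote by $\check F$ its greatest convex minorant and by $f_1$
the right derivative of $\check F$. We put $\gamma=(3-2\kappa)/4$, so that
$1/2<\gamma<1-\kappa$, and
\[
M=F-\Lambda,\qquad R=\check F-\Lambda,\qquad
Y(\theta,v)=\sup_{0\leq t\leq\tau}
\frac{|M(t)-M(\theta)|}{\bigl(1\vee(|t-\theta|/v)\bigr)^\gamma}\, .
\]
Let $\nu$ be the positive measure on $(0,\delta]$ with
$\nu\bigl((x,\delta]\bigr)=k(x)$. It has density $-k'$ and an atom at $\delta$.
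By Fubini's theorem,
\begin{equation}
\label{mix}
J_{f_1}'(\theta)-J_f'(\theta)=\int\bigl[R(\theta+b)-R(\theta)\bigr]\,\nu(\dd b).
\end{equation}

For $F=\hat\Lambda_n$ we will use Bernstein's inequality for Poisson integrals:
if $|q|\leq B$, then
\begin{equation}
\label{bern}
\Pb_f\Bigl(\pm\int q\,\dd M\geq y\Bigr)\leq
\exp\Bigl\{-\frac{ny^2}{2\bigl(\int q^2f\,\dd t+By/3\bigr)}\Bigr\},\qquad y>0 .
\end{equation}
By Doob's inequality for the exponential martingale, the same bound holds for
the supremum over one of the limits of integration.

\begin{proposition}
\label{P2}
Let\/ $\theta\in[0,\tau]$, $v>0$ and\/ $Y=Y(\theta,v)$.
\begin{enumerate}
\item If\/ $|b|\geq v$ and\/ $\theta+b\in[0,\tau]$, then\/
  $|R(\theta+b)-R(\theta)|\leq8Y(|b|/v)^\gamma$.
\item If\/ $\theta\in\Theta$ and\/ $0<b\leq v\leq\theta\wedge\delta$, then
\begin{align*}
R(\theta+b)-R(\theta)&\leq\int_0^b\bigl[f(\theta+v)-f(\theta+x)\bigr]\dd x
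+8Yb/v,\\*
R(\theta+b)-R(\theta)&\geq-b\bigl[f(\theta+v)-f(\theta-v)\bigr]-8Yb/v .
\end{align*}
\item If\/ $\theta\in\Theta$ and\/ $v\leq\theta\wedge\delta$, then
\begin{align*}
J_{f_1}'(\theta)-J_f'(\theta)&\leq
\int_{(\theta,\theta+v]}g(t-\theta)\,\dd f(t)+Cv^{\kappa-1}Y,\\*
J_{f_1}'(\theta)-J_f'(\theta)&\geq
-g(v)\bigl[f(\theta+v)-f(\theta-v)\bigr]-Cv^{\kappa-1}Y .
\end{align*}
\item If\/ $F=\hat\Lambda_n$, then\/
  $\Pb_f(Y\geq y)\leq C\exp\{-cny^2/(v+y)\}$ for all\/ $y>0$. If\/ $F$ is the
  primitive of\/ $f_1\in\cM$, then\/ $Y\leq\sqrt v\,\|f_1-f\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $F$ is convex, then $R=M$ and part~i) is immediate. If $F=\hat\Lambda_n$,
then $\check F$ is piecewise linear, and $R\leq M$ with equality at the vertices
of $\check F$, which include $0$ and $\tau$. Let $t_1<t_2$ be the points
$\theta$ and $\theta+b$ in increasing order, and put $N=4Y(|b|/v)^\gamma$. If an
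interval $[s,t]$ meets $[t_1,t_2]$, its endpoints are within
$2\bigl(|b|\vee(t-s)\bigr)$ of $\theta$. Since $\gamma<1$, it follows that
\[
\min\Bigl\{1,\frac{|b|}{t-s}\Bigr\}\,|M(t)-M(s)|\leq N .
\]
Let $s$ be the last vertex not exceeding $t_1$, and let $t$ be the smaller of
$t_2$ and the next vertex. On $[s,t]$ the function $\check F$ is linear, so $R$
is concave. Hence
\[
R(t)-R(t_1)\leq\frac{t-t_1}{t-s}\bigl[R(t)-R(s)\bigr]
\leq\frac{t-t_1}{t-s}\bigl[M(t)-M(s)\bigr]\leq N .
\]
If $t<t_2$, then $t$ is a vertex and $R(t_2)-R(t)\leq M(t_2)-M(t)\leq N$. Thus
$R(t_2)-R(t_1)\leq2N$. Reversing time preserves convexity, so the same argument
gives $R(t_1)-R(t_2)\leq2N$.

For part~ii), the convexity of $\check F$ gives
\[
\frac{\check F(\theta)-\check F(\theta-v)}v\leq
\frac{\check F(\theta+b)-\check F(\theta)}b\leq
\frac{\check F(\theta+v)-\check F(\theta)}v .
\]
By part~i), the left member is at least $f(\theta-v)-8Y/v$, and the right member
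is at most $f(\theta+v)+8Y/v$. We multiply by $b$ and subtract
$\int_0^bf(\theta+x)\,\dd x$.

For part~iii), we insert these bounds in~\eqref{mix}. As $\gamma+\kappa<1$,
\[
\int\min\Bigl\{\frac bv,\Bigl(\frac bv\Bigr)^\gamma\Bigr\}\,\nu(\dd b)
=\frac{g(v)}v+\frac\gamma{v^\gamma}\int_v^\delta x^{\gamma-1}k(x)\,\dd x
\leq Cv^{\kappa-1}.
\]
For the other terms, we use the inequality
$\int_{(0,v]}\int_0^bq(x)\,\dd x\,\nu(\dd b)\leq\int_0^vqk\,\dd x$, valid for
$q\geq0$, and the identity
\[
\int_0^vk(x)\bigl[f(\theta+v)-f(\theta+x)\bigr]\dd x
=\int_{(\theta,\theta+v]}g(t-\theta)\,\dd f(t).
\]

The second claim of part~iv) follows from the Cauchy-Schwarz inequality, as
$\gamma>1/2$. For the first one, \eqref{bern} gives
\begin{align*}
\Pb_f(Y\geq y)&\leq\sum_{i\geq0}\Pb_f\Bigl(\sup_{|t-\theta|\leq2^{i+1}v}
|M(t)-M(\theta)|\geq2^{i\gamma}y\Bigr)\\*
&\leq4\sum_{i\geq0}\exp\Bigl\{-c\,2^{i(2\gamma-1)}\frac{ny^2}{v+y}\Bigr\}.
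\end{align*}
This yields the claim if $ny^2/(v+y)\geq1$. Otherwise the claim is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L1}]
Let $f_1$ be either $\tilde f_n$ or a fixed element of $\cM$, and take $s$ and
$\theta_\pm$ from Proposition~\ref{P1}~iii). Suppose that
$|\vt(f_1)-\vt(f)|>r$. By~\eqref{switch}, either $J_{f_1}'(\theta_+)<0$ or
$J_{f_1}'(\theta_-)\geq0$. Propositions~\ref{P1}~iii) and~\ref{P2}~iii), the
latter with $v=s$, then give
\[
Y(\theta_+,s)\vee Y(\theta_-,s)\geq y,\qquad y=c\,\Delta_f(r)\,s^{1-\kappa}.
\]
Here $y\leq Cr^\kappa s^{1-\kappa}\leq Cs$ and $y^2/s\asymp\rho_f(r)^2$. Both
claims now follow from Proposition~\ref{P2}~iv).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L2}]
Write $\vt=\vt(f)$, $\Delta=\Delta_f(r)$ and $v=v_f(r)$, and let $K>1$ be a
large constant. By~\eqref{switch}, we have to achieve $J_{f_1}'(\vt+r)<0$.

Suppose that $2Kv\leq\eta$, and put $a=\Delta/(2v)^\kappa$. As $2v>w_f(r)$, we
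have $\omega_f(2v)>a$. Define
\[
f_1(t)=\max\bigl\{f(t)-a,\ f(\vt-2v)\bigr\}\quad\text{for }
t\in[\vt-2v,\vt+2Kv),
\]
and $f_1=f$ elsewhere. Then $f_1\in\cM$ and $0\leq f-f_1\leq a$, with $f-f_1=a$
on $[\vt+2v,\vt+2Kv)$. Since $k$ is decreasing on $(0,\delta)$,
\[
\Delta-J_{f_1}'(\vt+r)\geq a\int_{2v}^{2Kv}k(x-r)\,\dd x
\geq a\bigl[g(2Kv)-g(2v)\bigr]\geq(cK^\kappa-C)\Delta>\Delta
\]
for $K$ large enough. Moreover, $\|f_1-f\|^2\leq2(K+1)va^2\leq C\rho_f(r)^2$.

If $2Kv>\eta$, then $\Delta\leq C\rho_f(r)$, and we take
$f_1=Sf/(S+2\Delta)$. In this case $\|f_1-f\|\leq C\Delta$ and
$J_{f_1}'(\vt+r)=S(S+\Delta)/(S+2\Delta)-S<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L3}]
We use the above notation with $f=\lambda_*$ and $F=\hat\Lambda_n$.

\emph{The case $h>0$.} The process $\sqrt n\,M$ converges weakly to
$B(t)=\int_0^t\sqrt{\lambda_*}\,\dd W$. By Skorokhod's representation, we may
assume that it converges uniformly, almost surely. We first find the limit of
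$\sqrt n\,R$. This is the known directional derivative of the convex minorant
(see, e.g.,~\cite{BF17}), and the argument is short. We have
\[
\sqrt n\,R(t)=\inf_\pi\Bigl\{\sqrt n\,\Bigl[\int\Lambda\,\dd\pi-\Lambda(t)\Bigr]
+\int\sqrt n\,M\,\dd\pi\Bigr\},
\]
where $\pi$ runs over the probability measures on $[0,\tau]$ with mean $t$. The
square bracket is nonnegative, and it tends to zero along nearly minimizing
measures. By weak compactness, $\sqrt n\,R(t)$ converges to the minimum
$\check B(t)$ of $\int B\,\dd\pi$ over those $\pi$ for which the bracket
vanishes. The function $\Lambda$ is linear on $[0,\vt_0]$ and strictly convex on
$[\vt_0,\vt_0+\delta]$. Hence $\check B=\sqrt{\lambda_0}\,\check W$ on
$[0,\vt_0]$, and $\check B=B$ on $[\vt_0,\vt_0+\delta)$.

If $t_n\to t$ and $t_n\neq t$, then Proposition~\ref{P2}~i) and the continuity
of $B$ give
\[
\sqrt n\,|R(t_n)-R(t)|\leq8\sqrt n\,Y\bigl(t,|t_n-t|\bigr)\longrightarrow0 .
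\]
So $\sqrt n\,[R(\theta_n+b)-R(\theta_n)]\to\check B(\hat\vt+b)-\check
B(\hat\vt)$ for each $b\in(0,\delta]$. Fix $v$ so small that $\lambda_*$ is
constant on $[\theta_n-v,\theta_n+v]$ for large $n$. By
Proposition~\ref{P2}~i) and~ii), these increments are bounded by $b$ times a
finite random variable. As $\int b\,\nu(\dd b)=g(\delta)$, dominated convergence
in~\eqref{mix} gives
\[
\zeta_n\longrightarrow\int\bigl[\check B(\hat\vt+b)-\check B(\hat\vt)\bigr]
\nu(\dd b)=\int_{\hat\vt}^{\hat\vt+\delta}k(t-\hat\vt)\,\dd\check B(t)=\zeta .
\]

\emph{The case $h<0$.} Put
$s_n=\lambda_*'(\hat\vt)v_n^2/2=\bigl(\lambda_*(\hat\vt)v_n/n\bigr)^{1/2}$. For
$\theta_n+v_nu\in[0,\tau]$, define
\[
W_n(u)=\frac{M(\theta_n+v_nu)-M(\theta_n)}{s_n},\qquad
P_n(u)=\frac{\Lambda(\theta_n+v_nu)-\Lambda(\theta_n)
-\lambda_*(\theta_n)v_nu}{s_n}.
\]
Let $\check Z_n$ be the greatest convex minorant of $Z_n=W_n+P_n$. Then
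\[
R_n(u)=\frac{R(\theta_n+v_nu)-R(\theta_n)}{s_n}
=\check Z_n(u)-\check Z_n(0)-P_n(u).
\]
The convex functions $P_n$ converge to $u^2$ locally uniformly. As
$nv_n\to\infty$, the processes $W_n$ converge weakly to $W$ on compact sets. By
Proposition~\ref{P2}~iv), the variables $Y_n=Y(\theta_n,v_n)/s_n$ are tight.
Passing to a subsequence of any given subsequence and using Skorokhod's
representation, we may assume that, almost surely, $W_n\to W$ locally uniformly
and $\bar Y=\sup_nY_n<\infty$.

Fix $U\geq1$. For large $n$, the convexity of $P_n$ and the bound
$|W_n(u)|\leq\bar Y(1\vee|u|)^\gamma$ give $Z_n(u)\geq(U/2-\bar Y)|u|$ for
$|u|\geq U$. So, for each $y$, the supremum in
$Z_n^*(y)=\sup_u[yu-Z_n(u)]$ can be restricted to a fixed compact set, and
$Z_n^*(y)\to Z^*(y)$. For fixed $u$, the concave functions
$y\mapsto yu-Z_n^*(y)$ thus converge pointwise to a function which tends to
$-\infty$ as $|y|\to\infty$. Hence their suprema converge, that is,
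$\check Z_n(u)\to\check Z(u)$.

By~\eqref{mix},
\[
\zeta_n=\frac1A\int_0^{\delta/v_n}R_n(u)\,v_n^{2-\kappa}\,|k'(v_nu)|\,\dd u
+\frac{k(\delta-)}A\,v_n^{1-\kappa}R_n(\delta/v_n).
\]
Proposition~\ref{P2}~i) and~ii) give
$|R_n(u)|\leq C(1+\bar Y)\min\{u,u^\gamma\}$ for $u>0$. As $\gamma+\kappa<1$,
the last term tends to zero. In the integral, $v_n^{2-\kappa}|k'(v_nu)|$ is at
most $Cu^{\kappa-2}$ and converges to $A\kappa(1-\kappa)u^{\kappa-2}$. Since
$\min\{u,u^\gamma\}u^{\kappa-2}$ is integrable on $(0,\infty)$, dominated
convergence gives $\zeta_n\to\zeta$.
\end{proof}

The next two proofs use the same truncation of the kernel $k$, once as a
perturbation of the intensity and once as a filter. The function $g(z)/k(z)-z$
is continuous and increasing on $(0,\delta)$, and is equivalent to
$z(1-\kappa)/\kappa$ at zero. So, for small $r$, the equation $g(z)=(r+z)k(z)$
has a solution $z\sim\kappa r/(1-\kappa)$. Put
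\[
q_r(x)=k(z)\,\1_{\{0\leq x<r+z\}}+k(x-r)\,\1_{\{x\geq r+z\}},\qquad
Q_r(x)=\int_{-\infty}^xq_r(y)\,\dd y .
\]
The function $q_r$ is nonincreasing on $[0,\infty)$, and
$q_r(0)\asymp r^{\kappa-1}$. On $[0,r+z]$, the graph of $Q_r$ is the tangent
from the origin to the graph of $g(\cdot-r)$; afterwards the two graphs
coincide. By the concavity of $g$,
\begin{equation}
\label{taut}
g(x-r)\leq Q_r(x)\leq g(x),\qquad x\in\RR .
\end{equation}
Moreover, as $r\to0$,
\begin{align}
\int q_r(x)k(x-r)\,\dd x=\|q_r\|^2&=g(z)k(z)+\int_z^\delta k(x)^2\,\dd x
\notag\\*
&\sim A^2\,\frac{\kappa(1-\kappa)}{1-2\kappa}\,z^{2\kappa-1}
\sim A^2V_\kappa\,r^{2\kappa-1}.\label{norm}
\end{align}
This norm diverges, while $q_r$ stays bounded outside any neighborhood of zero.
Hence, uniformly in $f\in\cN_n$ and $|\theta-\hat\vt|\leq\sqrt{d_n}$,
\begin{equation}
\label{loc}
\int q_r(t-\theta)^2f(t)^{\pm1}\,\dd t\sim\lambda_*(\hat\vt)^{\pm1}\|q_r\|^2 .
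\end{equation}

\begin{proof}[Proof of Lemma~\ref{L4}]
Put $m=(1+\varepsilon)Gr/\|q_r\|^2$ and $a=mq_r(0)\asymp r^{1-\kappa}$. Choose
$\theta=\hat\vt+O(a)$ such that $J_{\lambda_*}'(\theta)=-ag(\delta)$, and define
\[
f_0(t)=\lambda_*(t)+a\,\1_{\{t\geq\theta\}},\qquad
f_1(t)=f_0(t)-mq_r(t-\theta).
\]
Both $f_0-\lambda_*$ and $f_1-\lambda_*$ are nondecreasing, with values in
$[0,a]$. So $f_0,f_1\in\cN_n$ for large $n$. We have $J_{f_0}'(\theta)=0$ and,
by~\eqref{norm},
\[
J_{f_1}'(\theta+r)=J_{\lambda_*}'(\theta+r)-J_{\lambda_*}'(\theta)-m\|q_r\|^2
=\bigl(-\varepsilon+o(1)\bigr)Gr<0 .
\]
By~\eqref{switch}, $\vt(f_0)\leq\theta$ and $\vt(f_1)>\theta+r$. Finally,
\eqref{loc} and~\eqref{norm} give
\[
\chi_n\sim\frac{nm^2\|q_r\|^2}{\lambda_*(\hat\vt)}
\sim(1+\varepsilon)^2I\,nr^{3-2\kappa}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L5}]
All the estimates below are uniform in $f\in\cN_n$ and
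$|\theta-\hat\vt|\leq\sqrt{d_n}$. Consider the statistic
\[
T_n(\theta)=\int q_r(t-\theta)\,\dd\hat\Lambda_n(t)-S,
\]
whose mean is $T_f(\theta)=g(\delta)f(\tau)-S-\int Q_r(t-\theta)\,\dd f(t)$.
By~\eqref{Jincr} and~\eqref{taut},
\begin{equation}
\label{Tup}
T_f(\theta)\leq J_f'(\theta+r).
\end{equation}
In the other direction, $g-Q_r\geq0$, and $g(x)-Q_r(x)\geq rk(x)$ for
$r+z<x<\delta$. Therefore
\begin{equation}
\label{Tlow}
T_f(\theta)-J_f'(\theta)\geq
r\int_{(\theta+r+z,\,\theta+\delta)}k(t-\theta)\,\dd f(t)
\geq\bigl(G-o(1)\bigr)r .
\end{equation}
For the last step, we bound $k$ from below by continuous functions with compact
support in $(0,\delta)$, and use the weak convergence of $\dd f$ to
$\dd\lambda_*$ along any sequence $f\in\cN_n$.

Take a grid of mesh $\varepsilon r$ in
$[\hat\vt-\sqrt{d_n},\hat\vt+\sqrt{d_n}]$. Since $r=o(d_n)$ and
$|\vt(f)-\hat\vt|\leq Cd_n$, it has points on both sides of $\vt(f)$ for large
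$n$. Let $\theta^\circ$ be the first grid point at which
$T_n(\theta)\geq Gr/2$, or $\hat\vt$ if there is none. Define
\[
\bar\vt_n=\theta^\circ+(1-\varepsilon)r/2 .
\]
If $\vt(f)-r<\theta^\circ\leq\vt(f)+\varepsilon r$, the error is at most
$(1+\varepsilon)r/2$. This can fail in only two ways. Either $T_n<Gr/2$ at the
first grid point $\theta\geq\vt(f)$, and then~\eqref{Tlow} gives
\[
T_n(\theta)-T_f(\theta)\leq-\bigl(1-o(1)\bigr)Gr/2 .
\]
Or $T_n\geq Gr/2$ at one of the grid points $\theta_0>\theta_1>\cdots$ not
exceeding $\vt(f)-r$, and then~\eqref{Tup} and Proposition~\ref{P1}~i) give, for
some $i\geq0$,
\[
T_n(\theta_i)-T_f(\theta_i)\geq(1+c\varepsilon i)\,Gr/2 .
\]
We apply~\eqref{bern}. As $rq_r(0)=o(\|q_r\|^2)$, formulas \eqref{loc}
and~\eqref{norm} show that for $y\sim Gr/2$ its exponent is
$-(1+o(1))\Psi_n$, where $\Psi_n=Inr^{3-2\kappa}/8\to\infty$. Multiplying $y$ by
a factor larger than one multiplies the exponent by at least this factor. The
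probability of failure is therefore at most
\[
2\sum_{i\geq0}\exp\bigl\{-(1+o(1))(1+c\varepsilon i)\Psi_n\bigr\}
=\exp\bigl\{-(1+o(1))\Psi_n\bigr\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{L6}]
The p-MLE maximizes $\xi(\theta)-J_f(\theta)$, where
$\xi(\theta)=\int g(t-\theta)\,\dd M(t)$ and $M=\hat\Lambda_n-\Lambda$. The
process $\xi$ is continuous, and by~\eqref{gincr}
\[
\Ex_f\bigl[\xi(\theta)-\xi(\theta')\bigr]^2\leq
\frac Cn\,|\theta-\theta'|^{1+2\kappa}.
\]
Chaining over dyadic grids gives, for any $s>0$,
\[
\Bigl(\Ex_f\sup_{|\theta-\vt(f)|\leq s}
\bigl[\xi(\theta)-\xi(\vt(f))\bigr]^2\Bigr)^{1/2}
\leq C\sum_{i\geq0}\Bigl(\frac{2^i(2^{-i}s)^{1+2\kappa}}n\Bigr)^{1/2}
\leq C\Bigl(\frac{s^{1+2\kappa}}n\Bigr)^{1/2}.
\]
If $s/2<|\hat\vt_n-\vt(f)|\leq s$, then
$\xi(\hat\vt_n)-\xi(\vt(f))\geq cs^2$ by Proposition~\ref{P1}~i). This event
thus has probability at most $C/(ns^{3-2\kappa})$. We sum over $s=2^ix$,
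$i\geq1$.
\end{proof}

\section{Discussion}

For $0<\kappa<1/2$ we have
\[
\frac1{3-2\kappa}<\frac{1+\kappa}3<\frac12<\frac1{2\kappa+1}\, .
\]
The isotonized p-MLE is thus faster than the p-MLE for each
$h\in\cH\setminus\{0\}$, and it keeps the rate of the MLE when the model is
correct. The sign of $h$ matters because it determines the position of
$\hat\vt$. For $h>0$ this point precedes the signal, the intensity is flat
around it, and monotonicity excludes perturbations localized there. For $h<0$ it
lies on the slope of the front, where there is room for perturbations of width
and height $n^{-1/3}$.

The intermediate rates, and the worst one, also occur at fixed continuous
intensities. Let $h\in\cH\setminus\{0\}$, $0<\beta\leq1$ and
\[
f(t)=\lambda_*(t)-a\,(\hat\vt-t)_+^\beta,
\]
with $a>0$ so small that $f>0$. The derivative $J_f'$ coincides with
$J_{\lambda_*}'$ to the right of $\hat\vt$ and is negative to its left. So
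$\vt(f)=\hat\vt$, $\Delta_f(r)\asymp r$ and $\omega_f(w)\asymp w^\beta$. Hence
$w_f(r)\asymp r^{1/(\beta+\kappa)}$, and the local minimax rate of
Theorem~\ref{T1} is
\[
r_n(f)\asymp\begin{cases}
n^{-1/(3-2\kappa)}, & \text{if } \beta\leq1-\kappa,\\
n^{-(\beta+\kappa)/(2\beta+1)}, & \text{if } \beta\geq1-\kappa.
\end{cases}
\]
In particular, arbitrarily close to $\lambda_*$ there are continuous intensities
at which the rate of~\cite{CDK22} is locally minimax.

The estimator of Lemma~\ref{L5} uses $x_n$ and the center $\lambda_*$ of the
neighborhood. Its role is to show that the constant $4^{-\kappa}I$ is exact. By
Theorem~\ref{T3}~iii), every estimator with the minimax order of mean square
error, including $\hat\vt_n$ and $\tilde\vt_n$, misses this constant by a factor
of at least $2^{1-2\kappa}$. The factor tends to one at the boundary
$\kappa=1/2$ of the regular case. We have not determined the exact constants for
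the polynomial risks.

Finally, our results concern the pseudo-true value, which differs from $\vt_0$
when $h\neq0$, and a statistician who knows only that the real intensity is
nondecreasing. If it is known that nothing but the level is wrong, the pair
$(\vt_0,h)$ can be estimated jointly. That is a well-specified parametric
problem, to which our lower bounds do not apply.

\end{document}
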